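# Two reductions from worst-case ideal lattice problems to Quadratic Assignment Problems with random product matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Quadratic Assignment Problem with multiplicatively decomposable costs is solvable as a Linear Assignment Problem under a sign condition. Erdoğan and Tansel suggested that the remaining instances may be comparatively easy on average. We give two conditional lower bounds for instances of size $n$ with uniformly random product matrices. First, for data of $\Theta(n\log n)$ bits, no algorithm solves an inverse polynomial fraction of the instances in time $2^{o(n)}$, unless shortest vectors in all ideal lattices of power-of-two cyclotomic rings can be approximated within a polynomial factor in subexponential quantum time. Second, for data of at least $n^\gamma$ bits with $\gamma>0$, improving on a random assignment by a factor $2^{n^\gamma}$ in polynomial time gives a classical polynomial time algorithm with a quasi-polynomial factor for principal ideals with a given generator.

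*Keywords:* Quadratic Assignment Problem; Absolute Linear Assignment Problem; Average-case complexity; Ideal lattices

## 1. Introduction

The Quadratic Assignment Problem (QAP) of Koopmans and Beckmann [1] asks for a permutation $\pi$ of $\{1,\dots,n\}$ that minimizes $\sum_{i,k}F_{ik}D_{\pi(i)\pi(k)}$, given flows $F$ and distances $D$. For product matrices $F_{ik}=\alpha_i\alpha_k$ and $D_{jl}=\beta_j\beta_l$, the objective is $z(\pi)^2$, where

$$z(\pi)=\sum_{i=1}^n\alpha_i\beta_{\pi(i)}.\tag{1}$$

Erdoğan and Tansel [2] studied the more general case in which the objective is the square of the objective of a Linear Assignment Problem (LAP). If the latter never changes sign, one LAP solves the instance. Otherwise one must find the LAP value closest to zero, a problem they call the *absolute LAP*. They used (1) to show that it is NP-hard, and remarked that it may still be easier on average than the QAP.

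We ask how far their result can be extended in this direction. A *random instance* has $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n$ independent and uniform in $\{-U,\dots,U\}$, where $U=2^b$. A fixed assignment then has $|z|$ of order $\sqrt n\,U^2$. We relate these instances to Ideal-SVP, the worst-case problem of finding a short vector in an ideal of $\mathbb Z[x]/(x^d+1)$, with $d$ a power of two. Fix $\gamma,\theta\in(0,1]$. The algorithms in the second and third statements need only succeed with inverse polynomial probability, for all large $n$.

- If $n\le U\le n^{n/10}$, the optimal value is zero with high probability (Theorem 1).
- Let $b$ grow regularly, with $n^\gamma\le b\le(n\log n)/10$. Reaching $|z|\le U^{1-\theta}$ in polynomial time gives a quantum polynomial time algorithm for Ideal-SVP with a polynomial factor. Doing so in time $2^{o(b/\log n)}$ gives a subexponential one (Theorem 2).
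- Let $n^\gamma\le b\le n^{O(1)}$. Reaching $|z|\le2^{-n^\gamma}U^2$ in polynomial time gives a classical polynomial time algorithm with factor $d^{O(\log d)}$ for principal ideals given by a generator of polynomial bit length (Theorem 3).

The hardness of Ideal-SVP with polynomial factors is the standard worst-case assumption behind Ring-LWE [3]. The best polynomial time factor we know of is $\exp(\tilde O(\sqrt d))$, even when a generator is given [4].

Later work on QAPs solvable as LAPs has mostly concerned linearizable instances, which are now characterized [5,6]. The absolute LAP is solvable in randomized pseudopolynomial time [7], so any lower bound needs large numbers. By [8], it is also polynomial when the LAP has boundedly many distinct negative values.

The closest lower bounds are those of Brakerski, Stephens-Davidowitz and Vaikuntanathan [9] for random $k$-SUM and of Vafa and Vaikuntanathan [10] for random number partitioning. Both start from general lattices, and both use the fact that a solution combines independent numbers with small integer coefficients. This fails for (1): the products $\alpha_i\beta_j$ are dependent, and the coefficients of the $\alpha_i$ are as large as the data. The equation $z(\pi)=0$ is an integer version of Shamir's permuted kernel problem [11], and is related to the vanishing polynomial problems of [12]. We know of no earlier worst-case to average-case reduction for it.

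Several ideas below come from elsewhere. Computing with residues of short ring elements is the basis of the encryption schemes of Gentry [13] and of Smart and Vercauteren [14]. Our first reduction follows Gentry's plan of alternating decoding with Regev's quantum step [15]. It uses ideals with cyclic quotient in place of prime ideals, and needs neither factoring nor a Riemann hypothesis. Its decoder adapts an idea of Peikert, Regev and Stephens-Davidowitz [16]. The sampling in our second reduction follows Micciancio and Regev [17], and the density argument in Theorem 1 follows Lueker [18].

## 2. Lower bounds for random product instances

We first determine the optimal value and then present the two reductions. Logarithms are binary unless written $\ln$. Distances between distributions are total variation distances. Real quantities are computed to polynomially many bits, with negligible error.

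### 2.1. The optimal value

**Theorem 1.** *If $n\le U\le n^{n/10}$, then with probability $1-2^{-\Omega(\sqrt n)}$ a random instance has an assignment with $z(\pi)=0$.*

**Proof.** Call an event *likely* if it fails with probability $2^{-\Omega(\sqrt n)}$. We split the indices into blocks and assign each block to itself, so different blocks contribute independently. By Hoeffding's inequality, a fixed assignment of a fixed set of indices likely contributes at most $n^{3/4}U^2$ in absolute value. Put $W=2U+1$ and $H=\lfloor U^2/4\rfloor$.

*Small blocks.* In a block of four indices, switching from the identity to $(12)(34)$ changes the value by $\delta=-(x_1y_1+x_2y_2)$, where $x_1=\alpha_1-\alpha_2$, $y_1=\beta_1-\beta_2$, $x_2=\alpha_3-\alpha_4$ and $y_2=\beta_3-\beta_4$. These four variables are independent, and each takes every integer value in $[-U,U]$ with probability at least $1/(2W)$.

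With probability $\Omega(1)$, the numbers $y_1,y_2$ are coprime and lie in $[U/2,U]$. For an integer $|t|\le H$, the equation $\delta=t$ then has a solution with $|x_1|\le y_2/2$, and hence $|x_2|\le U$. Thus

$$\Pr[\delta=t]=\Omega(1/H)\qquad\text{for all } |t|\le H.\tag{2}$$

*Large blocks.* Take a block of $k=\lfloor n/4\rfloor$ indices and two assignments $\pi,\pi'$ of it that differ in at least three places. Their values differ by $\sum_i\alpha_i(\beta_{\pi(i)}-\beta_{\pi'(i)})$. Two of the coefficients, say $y=(y_1,y_2)$, are linearly independent forms in $\beta$, so each value of $y$ has probability at most $W^{-2}$.

Fix $\beta$ with $y\ne0$, and fix the other $\alpha_i$. At most $1+2U\gcd(y)/\|y\|_\infty$ choices of the two remaining $\alpha_i$ make the values equal. There are $8j$ integer pairs of maximum norm $j$, so

$$\sum_{0<\|y\|_\infty\le2U}\frac{\gcd(y)}{\|y\|_\infty}\le\sum_{g\le2U}\ \sum_{j\le2U/g}8=O(U\log U).$$

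The two values are therefore equal with probability $O(U^{-2}\log U)$. Pairs that differ in fewer than three places form a fraction at most $k^2/k!\le U^{-2}$.

By Markov's inequality, it is likely that at most a fraction $2^{\sqrt n}U^{-2}$ of all pairs have equal values, and that half of all assignments have absolute value at most $n^{3/4}U^2$. By Cauchy–Schwarz, these assignments take at least $2^{-\sqrt n}U^2/4$ distinct values. Hence they attain a fraction $f\ge2^{-2\sqrt n}$ of some interval of $H$ integers within $O(n^{3/4}U^2)$ of zero.

*Filling an interval.* Add $\lfloor n/40\rfloor$ small blocks one at a time. At each step, translate the interval by the identity value of the new block, and add the points of the interval that are obtained by switching it. By (2), each missing point is added with probability $\Omega(f)$. While $f\le3/4$, the relative increase of $f$ lies in $[0,1]$ and has conditional mean $\Omega(1)$. It therefore exceeds a positive constant with constant probability. By Chernoff's bound, we likely end with $f>3/4$.

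Do all of this twice, on disjoint indices. The sum of two sets, each missing less than a quarter of an interval of $H$ integers, contains $H$ consecutive integers.

At least $0.3n$ indices remain. Group all but at most three into small blocks and assign them by the identity. It is likely that we now attain $H$ consecutive values of $z$, all within $O(n^{3/4}U^2)$ of zero. By (2), it is also likely that $\Omega(n)$ of the last blocks have $\delta\in[H/2,H]$ and $\Omega(n)$ have $-\delta\in[H/2,H]$. Switching them one at a time moves the interval by $\Omega(nU^2)$ in either direction, in steps of at most $H$. One of its positions contains zero. □

### 2.2. Ideal lattices

Let $d=2m$ be a sufficiently large power of two and let $R=\mathbb Z[x]/(x^d+1)$. Coefficient vectors identify $R$ with $\mathbb Z^d$ and $R\otimes\mathbb R$ with $\mathbb R^d$. Write $\lfloor\cdot\rceil$ for coordinatewise rounding. Let $\sigma_1,\dots,\sigma_m$ be the evaluations at the roots of $x^d+1$, one from each conjugate pair. Then

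$$\|a\|^2=\frac1m\sum_k|\sigma_k(a)|^2,\qquad|\sigma_k(a)|\le\sqrt d\,\|a\|,\qquad\|aa'\|\le\max_k|\sigma_k(a)|\,\|a'\|.\tag{3}$$

For nonzero $a\in R$, the norm $N(a)=\prod_k|\sigma_k(a)|^2$ is a positive integer. A nonzero ideal $J$ is a lattice of determinant $N(J)=|R/J|$. By the AM–GM inequality,

$$\|a\|\ge N(a)^{1/d}\ge N(J)^{1/d}\qquad\text{for all nonzero }a\in J.\tag{4}$$

*Ideal-SVP with factor $\psi$* asks, given a basis of $J$, for a nonzero $a\in J$ with $\|a\|\le\psi N(J)^{1/d}$. By (4), such a vector is at most $\psi$ times as long as a shortest one.

Let $\Gamma^*$ be the dual of a lattice $\Gamma$, and let $\mathcal D_{\Gamma,r}$ be the distribution on $\Gamma$ proportional to $\exp(-\pi\|y\|^2/r^2)$. We use three published results about lattices of dimension $k$.

**(F1)** A nonzero vector of length at most $2^k(\det\Gamma)^{1/k}$ can be found in polynomial time [19]. For fixed $\varepsilon>0$ and $k$ a power of two, the factor $2^k$ can be replaced by $k^{O(1/\varepsilon)}$ in time $2^{\varepsilon k}$ times a polynomial [20,21].

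**(F2)** A sample from $\mathcal D_{\Gamma,r}$ is longer than $r\sqrt k$ with probability at most $4^{-k}$ [22].

**(F3)** Let $\rho$ be less than half the minimum distance of $\Gamma$. Given an oracle that finds the closest lattice point to any point within $\rho$ of $\Gamma$, a polynomial time quantum algorithm samples from $\mathcal D_{\Gamma^*,r}$ with $r=\sqrt{k/2}/\rho$, up to negligible error [15, Lemma 3.14].

**Lemma 1.** *Let $u$ be a centered Gaussian vector in $\mathbb R^k$ with covariance $S\succ0$. If $y^TSy>k$ for all nonzero $y\in\Gamma^*$, then the density of $u$ modulo $\Gamma$ is within a factor $1\pm2^{-k}$ of uniform.*

**Proof.** By Poisson summation, the relative error is at most $\sum_{y\in\Gamma^*\setminus0}\exp(-2\pi^2y^TSy)$. Applying (F2) to $S^{1/2}\Gamma^*$ with $r=1$ bounds this by $4^{-k}/(1-4^{-k})$. □

### 2.3. Reduction modulo an ideal

Call an integer function $b(n)$ *admissible* if it is nondecreasing and computable in time polynomial in $n$, if $b(n+1)/b(n)\to1$, and if $n^\gamma\le b(n)\le(n\log n)/10$ for some $\gamma>0$ and all large $n$.

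**Theorem 2.** *Fix an admissible $b$, a number $\theta\in(0,1]$ and a positive integer $\kappa$. Suppose that, for all large $n$, a randomized or quantum algorithm $\mathcal A$ finds an assignment with $|z(\pi)|\le U^{1-\theta}$ in a random instance with probability at least $n^{-\kappa}$. Then there is a constant $C$ such that:*

*(a) If $\mathcal A$ runs in polynomial time, Ideal-SVP with factor $d^C$ is solvable in quantum polynomial time.*

*(b) If $\mathcal A$ runs in time $2^{o(b/\log n)}$, then for every $\varepsilon>0$ it is solvable in quantum time $2^{\varepsilon d}$ times a polynomial.*

We turn $\mathcal A$ into a test that distinguishes random residues from residues of short elements. The test gives a decoder, and the decoder lets us shorten a vector of an arbitrary ideal.

Let $I$ be an ideal such that $R/I$ is a cyclic group of order $Q$, with

$$d^{Cd}\le Q\le2^{d^3}.\tag{5}$$

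Then $R/I$ is the ring $\mathbb Z_Q$, and the homomorphism $\varphi:R\to\mathbb Z_Q$ with kernel $I$ can be computed by integer linear algebra. Let $n$ be least with $b(n)\ge(1+\theta/2)\log Q$. Admissibility gives

$$Q^{1+\theta/2}\le U\le Q^{1+\theta},\qquad d\le n\le d^{4/\gamma}.\tag{6}$$

Define

$$\eta=\frac1{44\,n^\kappa d^{40}},\qquad s_0=\frac{2nd^{36}}\eta,\qquad s=3ds_0,\qquad h=4ds.$$

The integers $1/\eta,s_0,s,h$ are bounded by a power of $d$ that does not depend on $C$. We can therefore fix $C\ge17$ so large that (5) implies

$$5nh^2\le Q^{\theta^2/(2d)}.\tag{7}$$

**Algorithm 1.** The input is $r_1,\dots,r_n,r'_1,\dots,r'_n\in\mathbb Z_Q$.

*Step 1.* Choose a uniformly random unit $c$ of $\mathbb Z_Q$.

*Step 2.* Choose each $\alpha_i$ and $\beta_j$ uniformly among the integers in $[-U,U]$ with $\alpha_i\equiv c(r_i+h)$ and $\beta_j\equiv r'_j+h\pmod Q$.

*Step 3.* Run $\mathcal A$. Accept if it returns an assignment with $|z(\pi)|\le U^{1-\theta}$.

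**Lemma 2.** *Algorithm 1 accepts independent uniform residues with probability at least $n^{-\kappa}-2^{-d}$. It accepts the residues of any $2n$ elements of $R$ of length at most $s$ with probability at most $2^{-d}$.*

**Proof.** For uniform residues, Step 2 produces an instance within distance $2nQ/U\le2^{-d}$ of a random one.

Now let $r_i=\varphi(a_i)$ and $r'_j=\varphi(a'_j)$, with all lengths at most $s$. Every assignment satisfies

$$z(\pi)\equiv c\,\varphi(w_\pi)\pmod Q,\qquad w_\pi=\sum_i(a_i+h)(a'_{\pi(i)}+h).$$

Under each $\sigma_k$, every factor in this sum lies within $h/4$ of $h$. Each product thus has positive real part, and $0<\|w_\pi\|\le2nh^2$. By (4) and (7), $\varphi(w_\pi)\ne0$, and $w_\pi$ takes at most $(5nh^2)^d\le Q^{\theta^2/2}$ values as $\pi$ varies.

Fix a nonzero residue $r$ and let $t=\gcd(r,Q)$. Then $cr$ is uniform among the residues whose gcd with $Q$ is $t$. There are at least $(Q/t)/(1+\log Q)$ of these, and at most $2U^{1-\theta}/t$ have a representative of absolute value at most $U^{1-\theta}$. Since $U^{1-\theta}\le Q^{1-\theta^2}$, a union bound gives acceptance probability at most $2(1+\log Q)Q^{-\theta^2/2}\le2^{-d}$. □

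**Lemma 3.** *Given any point within $d^{16}$ of $I$, the closest point of $I$ can be found with exponentially small error probability, in polynomial time with calls to $\mathcal A$.*

**Proof.** Rounding the point and applying $\varphi$ gives $\varphi(e)$ for some $e\in R$ with $\|e\|\le2d^{16}$. It suffices to recover $e$.

Fix $k$, and let $V_k$ be the plane on which all $\sigma_l$ with $l\ne k$ vanish. These planes are orthogonal by (3). Multiplication by $f\in R$ acts on $V_k$ as a rotation followed by scaling by $|\sigma_k(f)|$. Let $G$ and $G_k$ be independent standard Gaussian vectors in $\mathbb R^d$ and $V_k$. Define $q(u)$ as the probability that Algorithm 1 accepts $2n$ independent copies of

$$\varphi(\lfloor s_0G+\exp(u)G_k\rceil).$$

Changing $u$ by $t>0$ moves the law of $\exp(u)G_k$ by at most $1-\exp(-2t)$. Hence $q$ is $4n$-Lipschitz.

At $u=0$ the rounded vectors have length at most $s$, except with probability $2^{-\Omega(d)}$. Next put $T=d^4$ and let $u\ge T$, so that $\exp(u)\ge(dQ)^m$. Every nonzero $y\in I^*$ equals $a/Q$ with $a\in R$. By (3) and AM–GM, the covariance $S$ of $s_0G+\exp(u)G_k$ satisfies $y^TSy\ge\exp(2u/m)/Q^2>d$. By Lemma 1, each residue is within $2^{-d}$ of uniform. Lemma 2 now gives

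$$q(u)-q(0)\ge n^{-\kappa}/2\qquad\text{for all }u\ge T.\tag{8}$$

Let $f=e+d^{35}\omega$ with $\omega\in\{1,x^m\}$, and put $\lambda=\ln|\sigma_k(f)|\in[0,T]$. We know $\varphi(f)$, so we can sample

$$\varphi(\lfloor s_0G\rceil)+\varphi(\lfloor\exp(u)G_k\rceil)\,\varphi(f)=\varphi(\lfloor s_0G+\exp(u)G_kf+\xi f\rceil).$$

Here $\xi$ is the rounding error of $\exp(u)G_k$, and $\|\xi f\|\le d^{36}$. Conditionally on $G_k$, deleting $\xi f$ changes the law by at most $d^{36}/s_0$. So Algorithm 1 accepts $2n$ such samples with probability within $\eta$ of $q(u+\lambda)$.

By repeated sampling, estimate $q(u)$ on $[-T,2T]$ and $q(u+\lambda)$ on $[-T,T]$, to within $2\eta$, at all multiples of $\eta/(4n)$. Choose a grid point $\lambda'\in[0,T]$ for which the estimates of $q(u+\lambda)$ and $q(u+\lambda')$ differ by at most $5\eta$ at all grid points $u\in[-T,T]$. The grid point nearest to $\lambda$ qualifies. For any such choice, the Lipschitz bound gives

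$$|q(u+\lambda)-q(u+\lambda')|\le11\eta\qquad\text{for all }u\in[-T,T].$$

Put $\Delta=|\lambda-\lambda'|$. Then $|q(t+\Delta)-q(t)|\le11\eta$ for $t\in[0,T]$. If $\Delta>0$, at most $2T/\Delta$ such steps lead from $0$ to a point at least $T$. By (8),

$$\Delta\le44\,\eta Tn^\kappa=d^{-36}.$$

We thus know $|\sigma_k(f)|$ to within $O(1/d)$. Also

$$|\sigma_k(f)|=d^{35}+\operatorname{Re}\bigl(\sigma_k(e)/\sigma_k(\omega)\bigr)+O(d^{-2}).$$

Since $\sigma_k(x^m)=\pm\sqrt{-1}$, the two choices of $\omega$ determine $\sigma_k(e)$ to within $O(1/d)$. Doing this for every $k$ determines $e$ to within $O(1/d)$ by (3), and rounding recovers it. □

The next lemma supplies ideals with cyclic quotient. Its treatment of large primes follows the idea of Ekedahl's sieve [23].

**Lemma 4.** *Given an ideal $J$ and a nonzero $g\in J$ with $\|g\|\le2^dN(J)^{1/d}$, one can find in expected polynomial time an element $g'\in J$ such that $R/g'J^{-1}$ is cyclic and*

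$$\|g\|\le|\sigma_k(g')|\le3d^{14}\|g\|\qquad\text{for all }k.\tag{9}$$

**Proof.** Put $X=d^{12}$ and $M=d^{14}\lceil\|g\|\rceil$. Choose $w$ uniformly in $g^{-1}J\cap[0,1)^d$, which is a system of representatives of $g^{-1}J/R$. Choose $u=(u_0,\dots,u_{d-1})$ uniformly in $\{0,\dots,X-1\}^d$, and set

$$g'=g\,(\lfloor M/g\rceil+w+u).$$

Then $|\sigma_k(g')-M|\le d^{3/2}(X+1)\|g\|\le M/2$, which proves (9).

Since $R$ is a Dedekind domain, $R/g'J^{-1}\cong J/g'R$. Call a prime $p$ *bad* if $J/(g'R+pJ)$ has dimension at least two over $\mathbb F_p$. Cyclicity means that no prime is bad, and it can be tested by the Smith normal form. We show that it holds with probability at least $1/2$.

*Primes $p\le d^5$.* Replacing $X$ by $p\lfloor X/p\rfloor$ makes $g'$ uniform modulo $pJ$ and changes its law by at most $dp/X$. These errors sum to $O(1/d)$. As $J/pJ\cong\mathbb F_p[x]/(x^d+1)$, we need the probability that a uniform element of this ring shares a factor of degree at least two with $x^d+1$.

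For $p=2$ it is $1/4$. For odd $p$, let $f$ be the order of $p$ modulo $2d$, so that $x^d+1$ has $d/f$ distinct irreducible factors of degree $f$. The primes with $f=1$ contribute at most $\sum_{j\ge1}\binom d2(2dj)^{-2}<0.21$. If $f>1$, then $f$ is even and $t=p^{f/2}\equiv\pm1\pmod d$. Such a prime contributes at most $d/t^2$. Distinct primes give distinct $t$, so these terms sum to $O(1/d)$.

*Primes $p>d^5$.* Write $g'=g_0+u_0g$. Let $E(t)\in\mathbb Z[t]$ be the determinant of multiplication by $g_0+tg$, as a map from $R$ to $J$. Thus $E(t)=\pm N(g_0+tg)/N(J)$, a polynomial of degree $d$ with coefficients of size $2^{O(d^2)}$. Its roots are the conjugates of $-g_0/g$. We exclude two events.

The first is that $E$ has a repeated root. Two given roots coincide for at most one value of $u_1$, so this has probability at most $d^2/X$. The second is that $g,g_0\in\mathfrak pJ$ for a prime ideal $\mathfrak p$ of norm above $d^5$. The ideal $gJ^{-1}$ has $O(d^2)$ prime factors and $g_0$ is uniform modulo $gR$, so this has probability $O(d^{-3})$.

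Now fix $g_0$. The resultant of $E$ and $E'$ is a nonzero integer of size $2^{O(d^3)}$. If $p$ is bad, the matrix defining $E(u_0)$ has corank at least two modulo $p$. Then $p$ divides both $E(u_0)$ and $E'(u_0)$, so it is one of the $O(d^3)$ prime factors of the resultant.

Moreover, $g'\in\mathfrak pJ$ for one of the at most $d$ prime ideals $\mathfrak p$ above $p$. For each $\mathfrak p$ this holds for at most one residue of $u_0$ modulo $p$, since two residues would force $g,g_0\in\mathfrak pJ$. The large primes therefore contribute $O(d^4(d^{-5}+X^{-1}))=O(1/d)$.

The total failure probability is at most $0.46+O(1/d)$. □

**Algorithm 2.** The input is an ideal $J$.

*Step 1.* Find a nonzero $g\in J$ by (F1).

*Step 2.* If $\|g\|\le d^CN(J)^{1/d}$, return $g$. Otherwise find $g'$ by Lemma 4 and put $I=g'J^{-1}$.

*Step 3.* Use Lemma 3 and (F3) to sample $y$ from $\mathcal D_{I^*,r}$, where $r=\sqrt{d/2}\,d^{-16}$. Repeat until $0<\|y\|\le d^{-15}$.

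*Step 4.* Replace $g$ by $g'\bar y$, where $\bar y(x)=y(x^{-1})$, and go to Step 2.

**Proof of Theorem 2.** By (9), $Q=N(g')/N(J)$ satisfies (5). The minimum distance of $I$ is at least $d^C$, so (F3) applies. The decoder has a unique correct answer and exponentially small error, so it can serve as the oracle of a quantum algorithm.

By (F2), $\|y\|\le d^{-15}$ with high probability. Poisson summation shows that the normalizing sum of $\mathcal D_{I^*,r}$ is at least $Qr^d\ge2^d$, so also $y\ne0$ with high probability.

The inner product $\langle y,a\rangle$ is the constant coefficient of $\bar ya$. As $I$ is closed under multiplication by $x$, the condition $y\in I^*$ gives $\bar yI\subseteq R$. Hence $g'\bar y$ is a nonzero element of $g'I^{-1}=J$. By (3) and (9), its length is at most $3\|g\|/d\le\|g\|/2$. The algorithm stops within $d$ rounds, which proves (a).

For (b), use the second part of (F1) in Step 1. Every round then has $\log Q=O(d\log d)$, with a constant depending on $\varepsilon$. By (6), $b/\log n=O(d)$, so each call to $\mathcal A$ takes time $2^{o(d)}$. □

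**Corollary 1.** *Consider algorithms that find an optimal assignment of a random instance with inverse polynomial probability, for all large $n$.*

*(a) If Ideal-SVP has no quantum polynomial time algorithm with a polynomial factor, then none of them runs in polynomial time, for any admissible $b$.*

*(b) Suppose that for every $C$ there is an $\varepsilon>0$ such that factor $d^C$ cannot be achieved in quantum time $2^{\varepsilon d}$ times a polynomial. Then none of them runs in time $2^{o(n)}$ for $b=\lfloor(n\log n)/10\rfloor$.*

**Proof.** By Theorem 1, such an algorithm finds $z(\pi)=0$ with inverse polynomial probability. Apply Theorem 2. □

### 2.4. Reduction through a real embedding

Theorem 2 concerns assignments that cancel more than half of the roughly $2b$ bits of $z$. The next theorem applies when only $B$ leading bits are canceled, and its reduction is classical.

**Theorem 3.** *For every positive integer $\kappa$ there is a constant $C$ with the following property. Let $B\le b$, and let a randomized algorithm $\mathcal A$ find an assignment with $|z(\pi)|\le2^{-B}U^2$ in a random instance of size $n$ with probability at least $n^{-\kappa}$. Suppose that*

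$$C\log n\le d\le n,\qquad B\ge Cd\log(dL)\log n.$$

*Then, given any nonzero $g\in R$ with coefficients of at most $L$ bits, Ideal-SVP in $gR$ can be solved with factor $n^{C\log(dL)}$ by a classical randomized algorithm with calls to $\mathcal A$, in expected time polynomial in $n$, $b$ and $L$.*

The elements $1$ and $x^j+x^{-j}$, for $1\le j<m$, span a subring of $R$ on which every $\sigma_k$ is real. Let $\Lambda\subset\mathbb R^m$ be its image under $(\sigma_1,\dots,\sigma_m)$, with corresponding basis $\omega_0,\dots,\omega_{m-1}$. Then $\Lambda$ is an integral domain under coordinatewise multiplication, and $\prod_k|a_k|\ge1$ for nonzero $a\in\Lambda$. The $\omega_j$ are orthogonal, have squared length $m$ or $d$, and have coordinates in $[-2,2]$. Hence $\Lambda^*\subseteq\Lambda/d$ and $\det\Lambda\le d^{m/2}$.

Say that $a\in\Lambda$ *fits* a positive vector $\tau$ if $a\ne0$ and $|a_k|\le\tau_k$ for all $k$. Multiplying two elements that fit vectors of geometric mean $\nu$ gives one that fits a vector of geometric mean $\nu^2$. With $\mathcal A$ we can achieve $P^3\nu$ instead, where $P=n^{\kappa+4}$.

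**Lemma 5.** *Let $a,a'$ fit vectors $\tau,\tau'$ of the same geometric mean $\nu$, where $1\le\nu^m\le2^B$, and let $l$ be any coordinate. With one call to $\mathcal A$ and probability at least $n^{-\kappa}/10$, we can find an element that fits $\tau''$, where*

$$\tau''_l=P^3\nu^{-m}\tau_l\tau'_l,\qquad\tau''_k=P^3\tau_k\tau'_k\quad(k\ne l).$$

**Proof.** Put $\delta=\nu^{-m}$ and $Y=\prod_k[-P\tau_k,P\tau_k]$. Tile $\mathbb R^m$ by translates of the parallelepiped spanned by the $a\omega_j$. Each cell has width at most $d\tau_k$ in coordinate $k$.

Draw a Gaussian vector $u$ with independent centered coordinates, of standard deviation $2d\delta\tau_l$ in coordinate $l$ and $2d\tau_k$ in the others. Draw a uniform class $w\in\Lambda/a\Lambda$ and a uniform point of $Y$. Let $y$ be the point in the cell of the latter that is congruent to $u+w$ modulo $a\Lambda$. Then $v=y-u$ lies in $\Lambda$.

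The standard deviations have geometric mean $2d$. By AM–GM and $\Lambda^*\subseteq\Lambda/d$, Lemma 1 applies to $u$ and $\Lambda$. Thus $y$ is within $2^{-m}$ of uniform in its cell. That cell is contained in $Y$ except with probability $md/P$, so $y$ is within $2^{-m}+md/P$ of uniform on $Y$.

Given $y$, the vector $u$ has its Gaussian law restricted to $y+\Lambda$. By Lemma 1, every value of $v$ has conditional probability at most

$$\frac{(2d)^{-m}\det\Lambda}{1-2^{-m}}\le\frac12.\tag{10}$$

Draw $n$ independent samples $(y_i,u_i,v_i)$ in this way, and $n$ samples $(y'_j,u'_j,v'_j)$ from $a'$ and $\tau'$. Run $\mathcal A$ on

$$\alpha_i=\Bigl\lfloor(U+\tfrac12)\frac{y_{il}}{P\tau_l}\Bigr\rceil,\qquad\beta_j=\Bigl\lfloor(U+\tfrac12)\frac{y'_{jl}}{P\tau'_l}\Bigr\rceil,$$

declaring failure if any of these lies outside $[-U,U]$. The instance is within $2n(2^{-m}+md/P)\le n^{-\kappa}/2$ of a random one, so $\mathcal A$ succeeds with probability at least $n^{-\kappa}/2$. When it returns $\pi$, output

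$$c=\sum_iv_iv'_{\pi(i)}\in\Lambda.$$

Condition on all $y_i,y'_j$ and on $\pi$. The $v_i$ and $v'_j$ remain independent. By (10), $v'_{\pi(1)}\ne0$ with probability at least $1/2$, and then at most one value of $v_1$ makes $c=0$. So $c\ne0$ with conditional probability at least $1/4$.

Except with probability $2^{-\Omega(n^2)}$, every Gaussian coordinate is at most $n$ standard deviations in size. Then $|c_k|\le4nP^2\tau_k\tau'_k$ for all $k$. Since $1/U\le2^{-B}\le\delta$, the number $v_{il}/(P\tau_l)$ is within $2\delta$ of $\alpha_i/(U+\frac12)$, and likewise for $v'_{jl}$. Therefore

$$|c_l|\le\bigl(2^{-B}+n(4\delta+4\delta^2)\bigr)P^2\tau_l\tau'_l\le9n\delta P^2\tau_l\tau'_l\le\tau''_l.\qquad\square$$

**Proof of Theorem 3.** Take a complete binary tree of height $H=\lceil4\log(dL)\rceil$, and put $\nu_j=2P^{3j}$. Give each internal node at height $j$ the weight $m\log\nu_{j-1}$. For large $C$, all weights are at most $\min(B,d^2H)$.

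Assign the internal nodes to the $m$ coordinates, always choosing a coordinate of least total weight so far. The resulting totals $W_1,\dots,W_m$ differ by at most $d^2H$. Put $\ell_k=\log|\sigma_k(g)|$, let $\bar W$ and $\bar\ell$ be the averages, and define

$$\lambda_k=2^{-H}\bigl((W_k-\bar W)-(\ell_k-\bar\ell)\bigr).$$

We have $\ell_k\le L+\log d$ and $\sum_k\ell_k\ge0$, so $|\ell_k-\bar\ell|\le d(L+\log d)$. It follows that $|\lambda_k|\le1$. The element $1$ therefore fits the vector $(2^{1+\lambda_k})_k$, whose geometric mean is $\nu_0$.

Place this element and vector at every leaf. At each internal node, apply Lemma 5 to the two children, with $l$ the coordinate assigned to the node, and repeat until it succeeds. Vectors at height $j$ have geometric mean $\nu_j$. At the root we obtain an element $c$ that fits a vector $\tau$ with

$$\log\tau_k=2^H(1+\lambda_k)+3(2^H-1)\log P-W_k.$$

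By the choice of $\lambda$, the product $\tau_k|\sigma_k(g)|$ does not depend on $k$. It thus equals its geometric mean, $\nu_HN(g)^{1/d}$. Viewing $c$ as an element of $R$, we get from (3) that $0<\|gc\|\le\nu_HN(gR)^{1/d}$. Finally, $\nu_H\le n^{C\log(dL)}$. □

**Corollary 2.** *Let $B(n)\le b(n)\le n^{O(1)}$, with $b$ computable in time polynomial in $n$. Suppose that a randomized polynomial time algorithm reaches $|z|\le2^{-B}U^2$ with inverse polynomial probability, for all large $n$. For principal ideals given by a generator of $d^{O(1)}$ bits, Ideal-SVP then has classical randomized algorithms with:*

*(a) polynomial time and factor $d^{O(\log d)}$, if $B\ge n^\gamma$ for some $\gamma>0$;*

*(b) time and factor at most $2^{d^c}$ for every $c>1/(k-1)$, if $B\ge(\log n)^k$ for some $k>3$.*

**Proof.** Apply Theorem 3. For (a), take $n=d^{\lceil2/\gamma\rceil}$. For (b), take $\log n=\lceil d^{c'}\rceil$ with $1/(k-1)<c'<\min(c,1)$. □

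Part (b) reaches some $c<1/2$, which is beyond block reduction and [4]. For $k>4$ it also passes the value $c=1/3$ obtained heuristically in [24] with exponential preprocessing. In the other direction, the differencing method of Karmarkar and Karp [25] adapts to product instances.

**Proposition 1.** *If $b\ge\log^2n$, a randomized polynomial time algorithm reaches $|z|\le2^{-\Omega(\log^2n)}U^2$ in a random instance with probability $1-o(1)$.*

**Proof.** Add uniform noise from $[-\frac12,\frac12]$ to the data and divide by $U+\frac12$. The data become uniform on $[-1,1]$, and the scaled values of $z$ change by $O(n/U)$. Pair the indices, fixing one if $n$ is odd. Each pair contributes a mean-zero term plus or minus a number distributed as $|\alpha_1-\alpha_2||\beta_1-\beta_2|/2\le2$, with the sign at our choice. All the estimates that follow hold with probability $1-o(1)$ by Hoeffding's inequality.

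The fixed terms sum to at most $n^{3/4}$ in absolute value. The density of the signable numbers is bounded below on $[0,1]$. Rejection sampling therefore selects $N_0=\Omega(n)$ of them that are independent and uniform on $[0,t_0]$, where $t_0=1$.

Given $N_j$ selected numbers on $[0,t_j]$, reserve half. Put the others into $\lceil\sqrt n\rceil$ equal subintervals, pair them within each subinterval in index order, and replace each pair by its absolute difference, a number of level $j+1$. Signing a difference gives its two terms opposite signs. The differences have a triangular density, so rejection sampling selects $N_{j+1}\ge N_j/10$ that are uniform on $[0,t_{j+1}]$, where $t_{j+1}=t_j/(2\lceil\sqrt n\rceil)$. Continue for $\lfloor(\log n)/50\rfloor$ levels, so that always $N_j\ge n^{0.9}$.

The numbers left at level $j$ are at most $2t_j$ and total at least $n^{0.8}t_j$. Sign them level by level, always against the current sum. By induction, the sum is at most $2t_j$ in absolute value after level $j$. The last $t_j$ is $2^{-\Omega(\log^2n)}$. □

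## 3. Conclusion

We have shown that, if Ideal-SVP with polynomial factors is hard for quantum algorithms, the multiplicative class of [2] cannot be enlarged to a polynomially solvable class containing an inverse polynomial fraction of the product instances with admissible bit length. If that problem is exponentially hard, instances with $\Theta(n\log n)$-bit data admit no $2^{o(n)}$ time algorithm on average. For sufficiently long data, $\Omega(\log^2n)$ leading bits of $z$ can be canceled in polynomial time, while canceling $\log^{3+\varepsilon}n$ bits would give the algorithm for principal ideals in Corollary 2(b).

These bounds limit how easy the absolute LAP can be. They do not compare it with the QAP on other distributions, and they do not cover small data. It remains open whether ideal lattices can be replaced by general lattices, and whether random product instances require $2^{\Omega(n\log n)}$ time.
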